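# Optimal Size Bounds for Nonlinear Subspace Embeddings of Depth-2 Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how many weighted points of a $d$-dimensional data set are needed to preserve the inner products of all depth-2 neural networks with a given Lipschitz activation. For the linear activation, $O(d)$ points suffice at fixed accuracy by the theorem of Batson, Spielman and Srivastava. For general activations, the known constructions use $d\,\mathrm{polylog}(d)$ points. We prove that $O(d\varepsilon^{-2}(\log\log d+\log(1/\varepsilon)))$ points always suffice at accuracy $\varepsilon$, whatever the width of the networks. We also construct one increasing, bi-Lipschitz activation that requires $\Omega(d\varepsilon^{-2}\log\log d)$ points for small $\varepsilon$ and all sufficiently large $d$. The optimal size at fixed accuracy is therefore $\Theta(d\log\log d)$. The upper bound comes from a width-independent Rademacher estimate for sums of products of two neurons.

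## 1 Introduction

Least-squares fitting, collocation methods for partial differential equations and graph algorithms all evaluate quadratic quantities over large point sets. It is often useful to replace the point set by a small weighted subset that gives nearly the same value for every model under consideration.

For linear models this task is well understood. Given $X\in\mathbb R^{n\times d}$, sampling $O(d\varepsilon^{-2}\log d)$ rows by leverage scores preserves every $\|Xw\|_2^2$ up to a factor $1\pm\varepsilon$ (Rudelson, 1999; Spielman and Srivastava, 2011). Independent sampling cannot avoid the logarithm, because of the coupon collector effect. Batson et al. (2012) showed that a careful selection needs only $O(d\varepsilon^{-2})$ rows.

Motivated by surrogate models for parametric PDEs, Gajjar et al. (2023, 2024) studied the same task for neurons. For a 1-Lipschitz $\sigma$ with $\sigma(0)=0$, a *nonlinear subspace embedding* is a weighted set of rows that preserves $\|\sigma(Xw)-\sigma(Xw')\|_2^2$ up to $\varepsilon R^2$ whenever $\|Xw\|_2,\|Xw'\|_2\le R$. Gajjar et al. (2024) obtained embeddings with $O(d\log^3d)$ rows at fixed accuracy. This leaves open the optimal size, and in particular whether the linear-size theorem survives the activation.

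**Products of Neurons and the Navier-Stokes Equations.** One step of our proof comes from the generalization analysis of physics-informed networks by Andre-Sloan et al. (2026). The convective term $(u\cdot\nabla)u$ leads them to products of two networks that share parameters. They expand such a product over pairs of neurons, extract the coefficients in $\ell_1$, and contract each pair to a linear class. The resulting Rademacher bound does not depend on the width.

We use this expansion to reduce our problem to pairs of neurons. We also need a width-independent bound for the dual of that problem, whose solutions are arbitrarily wide sums of such pairs.

### 1.1 Summary of Results

**Theorem (Informal Statement of Theorems 1 and 2).** *Every $d$-dimensional data set and every 1-Lipschitz activation vanishing at zero admit a nonlinear subspace embedding with*
$$O\!\left(\frac{d}{\varepsilon^2}\,\log\frac{\log (4d)}{\varepsilon}\right)$$
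*rows, valid for depth-2 networks of every width. For one fixed activation, this is optimal up to an absolute constant whenever $(\log 4d)^{-1/10}\le\varepsilon\le1/120$.*

Thus the $d\log d$ barrier of independent sampling can be passed for every Lipschitz activation, including ReLU and $\tanh$. Linear size, however, is impossible in general.

#### 1.1.1 Organization

Section 1.2 reviews earlier work, and Section 1.3 explains the role of Rademacher complexity. Sections 2 and 3 contain the definitions and the main results. Section 4 derives the upper bound from six lemmas, which are proved in Section 5. Section 6 proves the lower bound, and Section 7 lists what remains open.

### 1.2 Earlier Work on Preserving Losses with Few Points

#### 1.2.1 Embeddings for Single Neurons

Gajjar et al. (2023) obtained sample bounds that are nearly quadratic in $d$, and Gajjar et al. (2024) made them nearly linear. Li and Tai (2025) and In et al. (2026) treated $\ell_p$ losses and unknown activations. These works sample rows at random, and their bounds contain polylogarithmic factors. Their final goal is active regression. We study the embedding itself and make no claim about label complexity.

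#### 1.2.2 Generalized Linear Models

Jambulapati et al. (2024, Theorem 1.1) sparsify sums $F(w)=\sum_if_i(\langle w,x_i\rangle)$ on a range $s_{\min}\le F(w)\le s_{\max}$, for a broad class of losses. Their bound is
$$O\!\left(\frac d{\varepsilon^2}\log\Big(\frac{d\,s_{\max}}{\varepsilon\, s_{\min}}\Big)\log^3\Big(\frac d\varepsilon\log\frac{2s_{\max}}{s_{\min}}\Big)\right).\tag{1}$$
Corollary 3 improves this for the losses in their class that are comparable to $t^2$.

#### 1.2.3 Linear-Size Results for Powers

Reis and Rothvoss (2020) reproved the theorem of Batson et al. by repeated partial coloring. Linear size has since been reached for $\ell_1$ (Reis and Rothvoss, 2026) and for $\ell_p$ with $1<p<2$ (Dai and Kosov, 2026). A power has the same shape at every scale. A general activation does not, and Theorem 2 shows that this changes the answer.

### 1.3 Motivations for Using the Rademacher Complexity

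Rademacher bounds usually certify that a random sample is accurate, so their direct use cannot give fewer than $d\log d$ points. We apply them to a different class. If a constant fraction of the points cannot be deleted, convex duality produces a sum of pairs of neurons that fits a prescribed sign pattern on most points. A Rademacher bound shows that some pattern cannot be fitted.

The sum can have arbitrarily many terms, and recording where each term is large would cost a logarithm. The main step of our proof merges the terms at random into a number of groups that is polynomial in $\log d$ and $n/d$. Only the logarithm of this number enters the bound.

Several tools are borrowed. The repeated reweighting follows Reis and Rothvoss (2020), and partial coloring by a random linear objective follows Eldan and Singh (2018). Lemma 4 is the contraction argument of Maurer (2016). Lemma 5 uses the interpolation idea of van Handel (2018), and Lemma 6 is a form of Maurey's empirical method. Subsampling by magnitude and hashing into groups come from streaming algorithms (Charikar et al., 2002; Indyk and Woodruff, 2005).

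## 2 Mathematical Setup

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Logarithms are natural unless a base is shown. The letter $C$ and the $O(\cdot)$ notation stand for absolute constants. The variables $\xi_i$ are independent uniform signs.

**Definition 1 (Depth-2 Networks on a Data Set).** Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, let $\sigma_1,\dots,\sigma_n:\mathbb R\to\mathbb R$ be 1-Lipschitz with $\sigma_i(0)=0$, and let $0<r\le R$. A network $N$ consists of finitely many pairs $(a_q,w_q)\in\mathbb R\times\mathbb R^d$ with $|Xw_q|\le R$. Its values and its weight are
$$N_i=\sum_qa_q\,\sigma_i(\langle w_q,x_i\rangle),\qquad B(N)=\sum_q|a_q|\max\{|Xw_q|,r\}.$$
We set $\Gamma=\log(4dR/r)$.

**Definition 2 (Nonlinear Subspace Embedding).** A vector $\lambda\in[0,\infty)^n$ is an *$\varepsilon$-embedding* if all networks $N,N'$ satisfy
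$$\Big|\sum_{i=1}^n(\lambda_i-1)N_iN_i'\Big|\le\varepsilon\,B(N)B(N').\tag{2}$$
Its *size* is its number of nonzero entries.

For $r=R$ and $\sigma_i=\sigma$, this is the notion from the introduction, up to a constant factor in $\varepsilon$. One direction uses networks with two neurons. The other uses polarization and bilinearity. Taking $r<R$ asks for relative accuracy over a range of radii.

**Definition 3 (Admissible Function).** A function $\Phi:\mathbb R^2\to\mathbb R$ is *admissible* if $\Phi(0)=0$ and
$$|\Phi(z)-\Phi(z')|\le\max\{|z|,|z'|\}\,|z-z'|.$$

Admissibility gives $|\Phi(z)|\le|z|^2$. It is preserved by negation and by $\Phi\mapsto c^{-2}\Phi(c\,\cdot)$ for $c>0$. The function $|z|^2/2$ is admissible. So is $\sigma(z_1)\tilde\sigma(z_2)$ when $\sigma,\tilde\sigma$ are 1-Lipschitz and vanish at zero. This follows from Cauchy–Schwarz and the identity $ab-a'b'=\frac{b+b'}2(a-a')+\frac{a+a'}2(b-b')$.

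**Definition 4 (Normalized System).** A *normalized system* consists of a number $r\in(0,1]$, admissible functions $\Phi_i^p$ for $i\in[m]$ and $p\in[P]$, and vectors $x_1,\dots,x_m\in\mathbb R^d$ with
$$\sum_ix_ix_i^\top\preceq I_d,\qquad|x_i|\le\kappa:=\sqrt{d/m}\le\tfrac12 .$$
For $\alpha=(\alpha^1,\dots,\alpha^m)\in(\mathbb R^2)^m=\mathbb R^{2m}$ and $W\in\mathbb R^{2\times d}$, put
$$T\alpha=\sum_i\alpha^ix_i^\top,\qquad\|W\|_*=\max_i\|Wx_i\|_\infty=\|T^*W\|_\infty .$$
We attach to the system the parameters
$$\Lambda=\log\Big(\frac{Pm}d\log\frac{4d}r\Big),\qquad\eta=\kappa\sqrt\Lambda,$$
$$H=\lceil\log_2(1/\kappa)\rceil,\quad L=\lceil\log_2(m/r)\rceil,\quad K=L+H+1,\quad G=\lceil P^2K^5/\kappa^2\rceil .$$

Since $K\le C(\log(4d/r)+\log(m/d))$, these parameters satisfy
$$\Lambda\ge1,\qquad H\le C\Lambda,\qquad\log(2PKG/\kappa^2)\le C\Lambda.\tag{3}$$

## 3 Main Results on the Size of Nonlinear Subspace Embeddings

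**Theorem 1 (Upper Bound for All Lipschitz Activations).** *In the setting of Definition 1, for every $0<\varepsilon\le1/2$ there is an $\varepsilon$-embedding of size at most*
$$C\,\frac d{\varepsilon^2}\,\log\frac\Gamma\varepsilon .$$

The proof is given in Section 4. The bound does not depend on $n$, on the activations or on the widths of the networks.

**Theorem 2 (Matching Lower Bound).** *There are an absolute constant $c_0>0$ and a function $\sigma$, with $\sigma(0)=0$ and all difference quotients in $[5/12,5/6]$, such that the following holds. Whenever $0<\varepsilon\le1/120$ and $d,r,R$ satisfy $\Gamma\ge\varepsilon^{-10}$, there is a matrix $X$ with $d$ columns for which every $\varepsilon$-embedding with $\sigma_i=\sigma$ has size at least*
$$c_0\,\frac d{\varepsilon^2}\,\log\frac\Gamma\varepsilon .$$

The proof is given in Section 6. It tests (2) only on single neurons, and it also applies to weights of arbitrary sign.

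**Remark 1.** If $\Gamma<\varepsilon^{-10}$, Theorem 1 gives size $O(d\varepsilon^{-2}\log(1/\varepsilon))$. For $\varepsilon>d^{-1/2}$, the linear activation already requires $\Omega(d\varepsilon^{-2})$ rows, by the lower bound for cut sparsifiers (Andoni et al., 2014). So for these $\varepsilon$ the gap is at most a factor $O(\log(1/\varepsilon))$.

**Corollary 3 (Losses of Quadratic Growth).** *Let $c\in(0,1]$. Suppose that $f_i(0)=0$, that $f_i(t)\ge ct^2$, and that $\sqrt{f_i}$ is 1-Lipschitz. Put $F(w)=\sum_if_i(\langle w,x_i\rangle)$. For $0<s_{\min}\le s_{\max}$ and $0<\varepsilon\le1/2$, there are weights $\lambda_i\ge0$ with*
$$\Big|\sum_i\lambda_if_i(\langle w,x_i\rangle)-F(w)\Big|\le\varepsilon F(w)\quad\text{whenever }s_{\min}\le F(w)\le s_{\max}.$$
*At most $C(c)\,d\varepsilon^{-2}\log\big(\varepsilon^{-1}\log(4d\,s_{\max}/s_{\min})\big)$ of them are nonzero.*

*Proof.* We have $c|Xw|^2\le F(w)\le|Xw|^2$. Apply Theorem 1 to single neurons with $\sigma_i=\sqrt{f_i}$, $r^2=s_{\min}$, $R^2=s_{\max}/c$ and accuracy $c\varepsilon$. ∎

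**Remark 2.** At fixed accuracy, the four logarithms in (1) become one double logarithm. For positively 2-homogeneous losses, such as the asymmetric squares of expectile regression, the choice $s_{\min}=s_{\max}$ gives the guarantee for all $w$.

## 4 Upper Bound on the Embedding Size (Theorem 1)

### 4.1 An Outline of the Proof Technique

Lemma 4 contracts functions of a pair of neurons to a linear class. Lemmas 5 and 6 give short descriptions of a pair at each precision. Lemma 7 shows that many pairs can be merged with little error. Together they yield the Rademacher bound of Lemma 8. Lemma 9 turns that bound into the deletion of a constant fraction of the points, and Theorem 1 follows by iteration.

**Lemma 4.** *Let $\Theta$ be a nonempty set, $F:\Theta\to\mathbb R$ and $z_i:\Theta\to\mathbb R^2$. Let each $\psi_i:\mathbb R^2\to\mathbb R$ be $M$-Lipschitz. For independent uniform $\boldsymbol\xi_i\in\{\pm1\}^2$,*
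$$\mathbb E\sup_\theta\Big[F(\theta)+\sum_i\xi_i\psi_i(z_i(\theta))\Big]\le\mathbb E\sup_\theta\Big[F(\theta)+\sqrt2M\sum_i\langle\boldsymbol\xi_i,z_i(\theta)\rangle\Big].$$

Lemmas 5, 6, 8 and 9 concern a fixed normalized system.

**Lemma 5.** *For every $W\in\mathbb R^{2\times d}$ there are $\alpha_0,\alpha_1,\ldots\in\mathbb R^{2m}$ such that the matrices $W_l=T\alpha_l$ satisfy*
$$\|W-W_l\|_*\le\frac{2^{-l}}{100},\qquad|W_l|\le|W|,$$
$$\sum_{l\ge0}2^{-l}\|\alpha_l\|_1\le100|W|^2,\qquad\sum_{l\ge0}|W_{l+H}-W_l|^2\le H|W|^2 .$$

We fix one such sequence for each $W$, so that $\alpha_l$ and $W_l$ are functions of $W$.

**Lemma 6.** *Let $\tau=1/(100\kappa^2)$. For every $\beta\in\mathbb R^{2m}$ there is $c\in\mathbb Z^{2m}$ with*
$$\|T\beta-\tau Tc\|_*\le\tfrac1{100},\qquad|T\beta-\tau Tc|^2\le\tfrac1{50}\|\beta\|_1,\qquad\|c\|_1\le200\kappa^2\|\beta\|_1 .$$

For a finitely supported positive measure $\nu$, a Poisson sample $\Pi$ contains each atom $z$ an independent $\mathrm{Poisson}(\nu\{z\})$ number of times. The *compensated sum* of a vector-valued function $F$ is $\mathsf S[F]=\sum_{z\in\Pi}F(z)-\int F\,d\nu$. It satisfies
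$$\mathbb E|\mathsf S[F]|^2=\int|F|^2d\nu,\qquad\mathbb E\|\mathsf S[F]\|_1\le2\int\|F\|_1\,d\nu.\tag{4}$$

**Lemma 7.** *Let $\nu$ be such a measure on $\mathbb R^2$ with $\int|z|^2d\nu\le v$, and let $Y=\mathsf S[z]$.*

*(a) If $\|z\|_\infty\le1/50$ for every atom, then $\mathbb P(|Y|>1/16)\le Cv^{3/2}$.*

*(b) For arbitrary atoms, if $\psi$ is 10-Lipschitz, $|\psi|\le4$, and $\psi(z)=0$ for $|z|\le1/8$, then $|\mathbb E\psi(Y)-\int\psi\,d\nu|\le Cv^{3/2}$.*

We now define the class that arises from duality. The *load* of $W$ at the point $i$ is
$$e_i(W)=|Wx_i|^2+\frac1K\sum_{l=0}^{K-1}|W_lx_i|^2,\qquad\text{so that}\qquad\sum_ie_i(W)\le2|W|^2.\tag{5}$$
Let $\mu=(\mu_1,\dots,\mu_P)$ be finitely supported positive measures on $\{|W|\le1\}$, and write $\bar\mu=\sum_p\mu_p$. Put
$$y_\mu(i)=\sum_p\int\Phi_i^p(Wx_i)\,d\mu_p(W).$$
For $I\subseteq[m]$, let $\mathcal M_I$ consist of all $\mu$ with
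$$\int(|W|^2+r^2)\,d\bar\mu\le m,\qquad\int e_i\,d\bar\mu\le200\quad\text{for all }i\in I.\tag{6}$$
The number of atoms of $\mu$ plays the role of the width, and it is unrestricted.

**Lemma 8.** *There is an absolute constant $C_0$ such that every $I\subseteq[m]$ satisfies*
$$\mathbb E\sup_{\mu\in\mathcal M_I}\sum_{i\in I}\xi_i\,y_\mu(i)\le C_0\,\eta\,m .$$

**Lemma 9.** *Suppose that the list of families $\Phi^1,\dots,\Phi^P$ is closed under negation. There is $s\in[-1,1]^m$, with at least $m/9$ entries equal to $-1$, such that for all $p$ and all $|W|\le1$,*
$$\Big|\sum_is_i\Phi_i^p(Wx_i)\Big|\le12C_0\,\eta\,(|W|^2+r^2).$$

These lemmas are proved in Section 5.

### 4.2 Proof of Theorem 1

Definition 2 depends on $X$ only through its column space, and the claimed bound increases with $d$. We may therefore assume $X^\top X=I_d$, the case $X=0$ being trivial. Replacing $\sigma_i(t)$ by $\sigma_i(2Rt)/(2R)$ and dividing both radii by $2R$, we may also assume $R=1/2$.

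Consider the admissible families
$$\Phi_i(z)=\sigma_i(z_1)\,2^k\sigma_i(2^{-k}z_2)\quad\text{for integers }0\le k\le\log_2(R/r),\qquad\Phi_i(z)=\tfrac12|z|^2,\tag{7}$$
together with their negatives. Their number is $P\le C\Gamma$. We will find sparse weights such that
$$\Big|\sum_i(\lambda_i-1)\Phi_i^p(Wx_i)\Big|\le\frac\varepsilon6\,(|W|^2+r^2)\qquad\text{for all }p\text{ and }|W|\le1.\tag{8}$$

**One Round of Deletions.** Put $u=C_1\varepsilon^{-2}\log(\Gamma/\varepsilon)$, where $C_1$ is a large absolute constant, and start from $\lambda=(1,\dots,1)$. Suppose that $\lambda$ satisfies (8) and has $M>2du$ nonzero entries. The quadratic family in (7) then gives $\sum_i\lambda_ix_ix_i^\top\preceq2I_d$.

On the support of $\lambda$, set
$$b_i=\sqrt{\lambda_i/2},\qquad\tilde x_i=b_ix_i,\qquad\tilde\Phi_i^p(z)=b_i^2\,\Phi_i^p(z/b_i).$$
We have $\sum_i|\tilde x_i|^2\le d$. Hence the $m=\lceil M/2\rceil$ shortest vectors satisfy $|\tilde x_i|^2\le d/(M-m+1)\le d/m$, and they form a normalized system.

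Apply Lemma 9 to this system, and replace $\lambda_i$ by $(1+s_i)\lambda_i$ on these $m$ points. The weights stay nonnegative, and at most $17M/18$ of them are nonzero. Since $\lambda_i\Phi_i^p(Wx_i)=2\tilde\Phi_i^p(W\tilde x_i)$, the left side of (8) increases by at most
$$C\sqrt{\frac{\log(\Gamma m/d)}{m/d}}\;(|W|^2+r^2).$$

**Summing the Errors.** After any number of rounds, the round performed $j$ steps before the latest one had $m/d\ge(18/17)^ju$. The accumulated coefficient of $|W|^2+r^2$ is therefore at most
$$C\sum_{j\ge0}\sqrt{\frac{\log(\Gamma u)+j}{(18/17)^ju}}\le C\sqrt{\frac{\log(\Gamma u)}u}\le C\varepsilon\sqrt{\frac{3+\log C_1}{C_1}}\le\frac\varepsilon6 .$$
So (8) persists, and the process ends with at most $2du$ nonzero weights.

**From Pairs of Neurons to Networks.** Let $|w|,|w'|\le R$, and put $\rho=\max\{|w|,r\}$ and $\rho'=\max\{|w'|,r\}$. By symmetry assume $\rho'\le\rho$. Choose $k$ with $2^k\rho'\le\rho<2^{k+1}\rho'$, and let $W$ have rows $w$ and $2^kw'$. Then $|W|^2\le2\rho^2\le1$, and (8) gives
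$$\Big|\sum_i(\lambda_i-1)\,\sigma_i(\langle w,x_i\rangle)\,\sigma_i(\langle w',x_i\rangle)\Big|\le2^{-k}\,\frac\varepsilon6\cdot3\rho^2\le\varepsilon\rho\rho'.$$
Expand $N_iN_i'$ over pairs of neurons and sum this inequality with coefficients $|a_q||a'_{q'}|$. The result is (2). ∎

## 5 Lemmas Towards the Upper Bound

We use the bounded differences inequality (Boucheron et al., 2013, Theorem 6.2 and its proof). If flipping $\xi_i$ changes $Z(\xi)$ by at most $D_i$, then for $t>0$,
$$\log\mathbb Ee^{t(Z-\mathbb EZ)}\le\frac{t^2}8\sum_iD_i^2,\qquad\mathbb P(Z\ge\mathbb EZ+t)\le\exp\Big(-\frac{2t^2}{\sum_iD_i^2}\Big).\tag{9}$$

### 5.1 Proof of Lemma 4

We replace the terms one at a time, conditioning on the others and absorbing them into $F$. For a single term the left side equals
$$\tfrac12\sup_{\theta,\theta'}\big[F(\theta)+F(\theta')+\psi(z(\theta))-\psi(z(\theta'))\big].$$
Every $z\in\mathbb R^2$ satisfies $|z|\le\sqrt2\|z\|_\infty=\sqrt2\,\mathbb E|\langle\boldsymbol\xi,z\rangle|$. So the expression is at most
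$$\tfrac12\,\mathbb E\sup_{\theta,\theta'}\big[F(\theta)+F(\theta')+\sqrt2M\,|\langle\boldsymbol\xi,z(\theta)-z(\theta')\rangle|\big].$$
By symmetry in $\theta,\theta'$, the absolute value can be dropped. The supremum then splits into two terms with the same expectation. ∎

### 5.2 Proof of Lemma 5

Put $\theta_l=2^{-l}/100$. Let $\alpha_l$ minimize
$$F_l(\alpha)=|W-T\alpha|^2+2\theta_l\|\alpha\|_1,$$
and let $J_l\in[0,|W|^2]$ be the minimum. The optimality condition is $T^*(W-W_l)\in\theta_l\,\partial\|\alpha_l\|_1$. This gives the first claim. Expanding the square, it also gives
$$F_l(\alpha)\ge J_l+|T\alpha-W_l|^2\qquad\text{for all }\alpha.\tag{10}$$
Taking $\alpha=0$ proves the second claim.

Next, $J_{l+1}\le F_{l+1}(\alpha_l)=J_l-\theta_l\|\alpha_l\|_1$. Summing over $l$ proves the third claim.

Finally, (10) at level $l+H$ gives
$$|W_{l+H}-W_l|^2\le F_{l+H}(\alpha_l)-J_{l+H}\le J_l-J_{l+H}.$$
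The sum of these terms is at most $J_0+\dots+J_{H-1}\le H|W|^2$. ∎

### 5.3 Proof of Lemma 6

Let $c$ minimize $|T\beta-\tau Tc|^2+\frac\tau{100}\|c\|_1$ over $\mathbb Z^{2m}$. The map $T$ sends each coordinate vector to a matrix of norm at most $\kappa$. Changing one entry of $c$ by $\pm1$ cannot lower the objective, so
$$2\tau\|T\beta-\tau Tc\|_*\le\tau^2\kappa^2+\frac\tau{100}=\frac{2\tau}{100}.$$
This is the first claim.

To bound the minimum, round each entry of $\beta/\tau$ independently and without bias to an adjacent integer. The resulting vector $\tilde c$ has $\mathbb E\|\tilde c\|_1=\|\beta\|_1/\tau$. The variances of its entries sum to at most $\|\beta\|_1/\tau$, so $\mathbb E|T\beta-\tau T\tilde c|^2\le\tau\kappa^2\|\beta\|_1=\|\beta\|_1/100$. The minimum is therefore at most $\|\beta\|_1/50$, which gives the other two claims. ∎

### 5.4 Proof of Lemma 7

Both claims are trivial if $v=0$. They also hold for $v\ge10^{-4}$ with a large enough $C$, because $|\mathbb E\psi(Y)|\le4$ and $|\int\psi\,d\nu|\le256v$. Assume $0<v<10^{-4}$, and put $b=1/50$.

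(a) For $t>0$, the first coordinate of $Y$ satisfies
$$\log\mathbb Ee^{tY_1}=\int(e^{tz_1}-1-tz_1)\,d\nu\le vb^{-2}e^{tb}.$$
Choosing $e^{tb}=b^2/v$ gives $\mathbb P(Y_1>2b)\le e\,v^2/b^4$. The same holds for $-Y_1$ and $\pm Y_2$. Since $|Y|>1/16$ forces $\|Y\|_\infty>2b$, the claim follows.

(b) Call an atom *large* if $|z|>b$. The large atoms have total mass $\pi\le2500v$, and $\bar z=\int_{|z|>b}z\,d\nu$ satisfies $|\bar z|\le50v<1/16$. Let $Y'$ be the compensated sum of the other atoms. It is independent of the large points, and $Y$ equals $Y'-\bar z$ plus the sum of the large points.

If the sample has no large point, then $\psi(Y)\ne0$ forces $|Y'|>1/16$. By (a), this case contributes $O(v^{3/2})$ to $\mathbb E\psi(Y)$. The case of two or more large points contributes $O(\pi^2)$. The case of exactly one contributes
$$e^{-\pi}\int_{|z|>b}\mathbb E\psi(z+Y'-\bar z)\,d\nu(z)=\int\psi\,d\nu+O\big(\pi(\pi+\sqrt v+|\bar z|)\big).$$
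Here we used the Lipschitz property and $\mathbb E|Y'|\le\sqrt v$. All error terms are $O(v^{3/2})$. ∎

### 5.5 Proof of Lemma 8

Fix $\mu\in\mathcal M_I$. Throughout, $i$ ranges over $I$ and $l$ over $\{0,\dots,L\}$.

**Splitting by Magnitude.** Let $\zeta(t)=\min\{1,(2-t)_+\}$ and $\chi(t)=\zeta(t)-\zeta(2t)$ for $t\ge0$. The function $\chi$ is 2-Lipschitz, takes values in $[0,1]$, and vanishes outside $(1/2,2)$. Define
$$\psi_i^{p,l}(z)=4^l\,\Phi_i^p(2^{-l}z)\,\chi(|z|).$$
By admissibility, this function is 10-Lipschitz and bounded by 4. It vanishes for $|z|\le1/2$.

For $|z|\le1$, telescoping gives
$$\Big|\Phi_i^p(z)-\sum_l4^{-l}\psi_i^{p,l}(2^lz)\Big|=|\Phi_i^p(z)|\,\zeta(2^{L+1}|z|)\le4^{-L}.$$
By (6) the mass of $\bar\mu$ is at most $m/r^2$, so this error integrates to at most $1/m\le\kappa$. Summing a geometric series and using (6) also gives
$$\sum_l4^{-l}\,\bar\mu\{W:2^l|Wx_i|>1/16\}\le C\int|Wx_i|^2d\bar\mu\le C.\tag{11}$$

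By Lemma 5, $2^l|(W-W_{l+H})x_i|\le\kappa/16$. Replacing $W$ by $W_{l+H}$ thus changes $\psi_i^{p,l}(2^lWx_i)$ by at most $\kappa$. It causes no change unless $2^l|Wx_i|>1/16$. By (11),
$$y_\mu(i)=\sum_{p,l}4^{-l}\int\psi_i^{p,l}(2^lW_{l+H}x_i)\,d\mu_p+O(\kappa).\tag{12}$$

**Merging Pairs into Groups.** A *label* is a triple $j=(p,l,g)$ with $g\in[G]$. There are at most $PKG$ labels. Write $\psi_i^j=\psi_i^{p,l}$. For each label, draw an independent Poisson sample from $\nu_j=4^{-l}\mu_p/G$, with compensated sum $\mathsf S_j$. Put
$$U_j=2^l\,\mathsf S_j[W_{l+H}],\qquad\beta_j=2^l\,\mathsf S_j[\alpha_l],\qquad V_j'=2^l\,\mathsf S_j[W_{l+H}-W_l].$$
Then $U_j=T\beta_j+V_j'$. Obtain $c_j$ from $\beta_j$ by Lemma 6, using a fixed rule for ties. We get
$$U_j=\tau Tc_j+V_j,\qquad V_j=V_j'+(T\beta_j-\tau Tc_j).$$

By (4), (6) and Lemma 5, $\sum_j\mathbb E\|\beta_j\|_1\le200m$ and $\sum_j\mathbb E|V_j'|^2\le Hm$. Let $\mathbf c=(c_j)_j$. Lemma 6 and (3) now give
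$$\mathbb E\|\mathbf c\|_1\le C\kappa^2m,\qquad\mathbb E\sum_j|V_j|^2\le C\Lambda m.\tag{13}$$

The vectors $U_jx_i$ and $V_j'x_i$ are compensated sums for image measures of $\nu_j$ on $\mathbb R^2$. By (5) and (6), these measures have second moment at most $v=400K/G$. The choice of $G$ ensures
$$PKG\,v^{3/2}\le C\kappa.\tag{14}$$
So the errors from Lemma 7, summed over all labels, are $O(\kappa)$.

**Locating the Active Points.** Define
$$S_j=\{i\in I:|\tau(Tc_j)x_i|\ge3/8\},\qquad h_i=\#\{j:i\in S_j\},\qquad Q(\mathbf c)=\sum_{i\in I}h_i^2 .$$
These depend only on the integer vector $\mathbf c$.

By Lemma 5, $2^l\|(W_{l+H}-W_l)x_i\|_\infty\le1/50$. Lemma 7(a) shows that $|V_j'x_i|\le1/16$ outside an event of probability $Cv^{3/2}$. In that case $|V_jx_i|\le1/8$ by Lemma 6, and therefore
$$i\notin S_j\ \Rightarrow\ \psi_i^j(U_jx_i)=0,\qquad\qquad i\in S_j\ \Rightarrow\ |U_jx_i|\ge1/4 .$$
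The first implication, together with Lemma 7(b), (12) and (14), yields
$$y_\mu(i)=\mathbb E\sum_{j:\,i\in S_j}\psi_i^j\big((\tau Tc_j+V_j)x_i\big)+O(\kappa).\tag{15}$$

For the second implication, apply Lemma 7(b) to $\min\{1,(8|z|-1)_+\}$. With (11) and (14), this gives
$$\mathbb Eh_i\le\sum_j\nu_j\{W:2^l|W_{l+H}x_i|>1/8\}+C\kappa\le C .$$
Each $h_i$ is a sum of independent indicators, so $\mathbb Eh_i^2\le\mathbb Eh_i+(\mathbb Eh_i)^2$. Hence
$$\mathbb E\,Q(\mathbf c)\le Cm.\tag{16}$$

**Contracting Each Group.** Now let $\mathbf c$ be an arbitrary integer vector of the same dimension, with $S_j$, $h_i$ and $Q(\mathbf c)$ defined as above. Put $a=\kappa^2/\eta$ and
$$Z_{\mathbf c}(\xi)=\sum_j\ \sup_{V\in\mathbb R^{2\times d}}\Big[\sum_{i\in S_j}\xi_i\,\psi_i^j\big((\tau Tc_j+V)x_i\big)-a|V|^2\Big].$$
By Lemma 4, the expectation of the $j$-th term is at most
$$\mathbb E\sup_V\Big[10\sqrt2\,\Big\langle V,\sum_{i\in S_j}\boldsymbol\xi_ix_i^\top\Big\rangle-a|V|^2\Big]=\frac{100}a\sum_{i\in S_j}|x_i|^2\le100\,\eta\,|S_j| .$$
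Since $\sum_j|S_j|=\sum_ih_i\le Q(\mathbf c)$, we get $\mathbb E_\xi Z_{\mathbf c}\le100\,\eta\,Q(\mathbf c)$. Flipping $\xi_i$ changes $Z_{\mathbf c}$ by at most $8h_i$. So (9) gives
$$\mathbb E_\xi\exp\big(\eta Z_{\mathbf c}-108\,\eta^2Q(\mathbf c)\big)\le1.\tag{17}$$

**Combining.** Let $\gamma=\log(2PKG/\kappa^2)$, and define
$$Z(\xi)=\sup_{\mathbf c}\Big[Z_{\mathbf c}(\xi)-108\,\eta\,Q(\mathbf c)-\frac\gamma\eta\|\mathbf c\|_1\Big].$$
This variable does not depend on $\mu$. The vector $\mathbf c$ has at most $2mPKG$ entries, so (17) implies
$$\mathbb E_\xi e^{\eta Z}\le\sum_{\mathbf c}e^{-\gamma\|\mathbf c\|_1}\le(1+4e^{-\gamma})^{2mPKG}\le e^{4\kappa^2m}.$$
By Jensen's inequality, $\mathbb E_\xi Z\le4\kappa^2m/\eta\le4\eta m$.

Fix $\xi$, multiply (15) by $\xi_i$, and sum over $I$. With the expectation taken over the Poisson samples,
$$\sum_{i\in I}\xi_iy_\mu(i)\le Z(\xi)+\mathbb E\Big[108\,\eta\,Q(\mathbf c)+\frac\gamma\eta\|\mathbf c\|_1+a\sum_j|V_j|^2\Big]+C\kappa m .$$
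By (3), (13), (16) and the identity $\eta^2=\kappa^2\Lambda$, the right side is at most $Z(\xi)+C\eta m$. Take the supremum over $\mu$ and then the expectation over $\xi$. ∎

### 5.6 Proof of Lemma 9

Put $\delta=12C_0\eta$, and let $\mathrm{clip}$ denote the projection onto $[-1,1]$.

**Choosing a Sign Pattern.** For $I\subseteq[m]$, let
$$A_I(\xi)=\sup_{\mu\in\mathcal M_I}\sum_{i\in I}\xi_i\,\mathrm{clip}\big(y_\mu(i)/\delta\big).$$
Lemma 4 with $z_i=(y_\mu(i),0)$, followed by Lemma 8, gives $\mathbb EA_I\le\sqrt2\,m/12\le m/8$. By (9), $\mathbb P(A_I\ge m/2)\le e^{-9m/128}$.

The number of sets with $|I|\ge0.99m$ is at most $(100e)^{m/100}<e^{9m/128}$. So we can fix a sign vector $\xi$ with
$$A_I(\xi)<m/2\qquad\text{whenever }|I|\ge0.99m.\tag{18}$$

**Passing to the Dual.** Let $\mathcal Z$ be the convex hull of the vectors
$$\Big(\frac{\Phi_i^p(Wx_i)}{|W|^2+r^2}\Big)_{i\in[m]},\qquad p\in[P],\ |W|\le1.$$
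It is compact and symmetric. Let $s$ maximize $\langle\xi,s\rangle$ over $[-1,1]^m$, subject to $\max_{z\in\mathcal Z}\langle s,z\rangle\le\delta$. Both $s$ and $-s$ satisfy the inequality in the lemma.

The origin is strictly feasible, so the Karush–Kuhn–Tucker conditions hold. They provide $t\ge0$ and $z\in\mathcal Z$ such that $t\langle s,z\rangle=t\delta$ and $\xi-tz$ lies in the normal cone of the cube at $s$. Consequently
$$tz_i=\xi_i\ \text{ whenever }|s_i|<1,\qquad\qquad t\delta\le\langle\xi,s\rangle\le m .$$

Write $z$ as a finite convex combination of the generating vectors. This gives $t\delta z=y_\mu$ for some $\mu$ with $\int(|W|^2+r^2)\,d\bar\mu=t\delta\le m$. Let $I=\{i:\int e_i\,d\bar\mu\le200\}$. Then $\mu\in\mathcal M_I$, and $|I|\ge0.99m$ by (5).

Let $k$ be the number of entries of $s$ equal to $\pm1$. At every other entry, $y_\mu(i)/\delta=\xi_i$. Hence $A_I(\xi)\ge|I|-2k$, and (18) gives $k>0.245m$. One of $s$ and $-s$ therefore has at least $m/9$ entries equal to $-1$. ∎

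## 6 A Matching Lower Bound (Theorem 2)

A neuron can distribute its norm over the $d$ coordinates at about $\Gamma$ different scales. We build an activation for which each scale imposes a different linear test on the weights. Passing $Q$ suitable tests requires about $\varepsilon^{-2}\log Q$ points in each coordinate. A logarithm of this kind is familiar from sparse approximations of mixed strategies (Althöfer, 1994).

**The Activation.** Fix a sequence $\omega_0,\omega_1,\ldots\in\{\pm1\}$ in which every finite word occurs infinitely often. Put $s_j=3/4$ if $\omega_j=1$, and $s_j=1/2$ otherwise. Then
$$s_j^2=\frac{13+5\omega_j}{32}.$$
Set $\sigma(4^{-j})=4^{-j}s_j$, and interpolate linearly between these points. Put $\sigma(0)=0$ and $\sigma(t)=s_0t$ for $t\ge1$, and extend $\sigma$ to an odd function. The slopes $s_0$ and $(4s_j-s_{j+1})/3$ all lie in $[5/12,5/6]$.

**The Tests.** Let $h\ge2$ be the largest power of two with $h\le(84\varepsilon)^{-2}$. Put
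$$t=\Big\lfloor\log_2\frac\Gamma{4h^4}\Big\rfloor,\qquad D=ht,\qquad Q=h^42^t .$$
The assumption $\Gamma\ge\varepsilon^{-10}$ gives
$$t\ge\tfrac15\log_2\Gamma,\qquad16^Q\le2^\Gamma\le e^\Gamma/4\le dR^2/r^2.\tag{19}$$

For a polynomial $f$ of degree at most 3 over the field $\mathbb F_h$, let $g_f(u)=(-1)^{\mathrm{Tr}f(u)}$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. When $f$ is uniform, the entries of $g_f$ are 4-wise independent uniform signs. So $\langle g_f,y\rangle$ has second moment $|y|^2$ and fourth moment at most $3|y|^4$. Hölder's inequality then gives the standard bound (Berger, 1997)
$$\mathbb E_f|\langle g_f,y\rangle|\ge|y|/\sqrt3\qquad\text{for all }y\in\mathbb R^h.\tag{20}$$

Define a $Q\times D$ sign matrix $A$ by
$$A_{(f,\theta),(u,b)}=\theta_b\,g_f(u),\qquad\theta\in\{\pm1\}^t,\ u\in\mathbb F_h,\ b\in[t].$$
One of its rows consists of ones. Number the rows by $0\le q<Q$ and the columns by $0\le a<D$.

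**The Data Set.** Choose $j_0$ with $D16^{-j_0}\le R^2/2$ such that $\omega_{j_0+aQ+q}=A_{q,a}$ for all $q,a$. Then choose a positive integer $n_0$ with
$$E:=Dn_016^{-j_0}\in[R^2/2,R^2].$$
For each $k\in[d]$ and each $a$, let $X$ contain $n_016^{aQ}$ copies of $4^{-j_0-aQ}$ times the $k$-th coordinate vector.

Let $\lambda$ be an $\varepsilon$-embedding, and let $\bar\lambda_{k,a}$ be its average over these copies. Define
$$\Delta_{k,q}=\frac1D\sum_a(\bar\lambda_{k,a}-1)\,\frac{13+5A_{q,a}}{32}.$$
For $S\subseteq[d]$ and $w=4^{-q}\mathbf 1_S$, substitution gives
$$|Xw|^2=16^{-q}E\,|S|,\qquad\sum_i(\lambda_i-1)\,\sigma(\langle w,x_i\rangle)^2=16^{-q}E\sum_{k\in S}\Delta_{k,q}.\tag{21}$$

**Most Coordinates Pass Every Test.** If $|S|=\lceil16^qr^2/R^2\rceil$, then $r^2/2\le|Xw|^2\le R^2$. By (2) and (21), the average of $\Delta_{k,q}$ over $S$ is at most $2\varepsilon$ in absolute value. So at most $16^qr^2/R^2$ coordinates have $\Delta_{k,q}>2\varepsilon$. The same holds for $\Delta_{k,q}<-2\varepsilon$.

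Summing over $q$ and using (19), at most $2d/15$ coordinates fail some test. Hence at least $d/2$ coordinates $k$ satisfy $|\Delta_{k,q}|\le2\varepsilon$ for every $q$.

**Each Such Coordinate Needs Many Points.** Fix one of these coordinates, and put $y_a=\bar\lambda_{k,a}-1$. The row of ones gives $|\sum_ay_a|\le4\varepsilon D$. It follows that $|(Ay)_q|\le24\varepsilon D$ for every $q$.

Split $y$ into blocks $y^1,\dots,y^t\in\mathbb R^h$. Maximizing over $\theta$ gives $\sum_b|\langle g_f,y^b\rangle|\le24\varepsilon D$ for every $f$. By (20),
$$\sum_b|y^b|\le42\,\varepsilon D .$$
If $y^b$ has $z_b$ entries equal to $-1$, then $z_b\le\sqrt{h\,z_b}\le\sqrt h\,|y^b|$. Therefore $\sum_bz_b\le42\varepsilon\sqrt h\,D\le D/2$. At least $D/2$ of the averages $\bar\lambda_{k,a}$ are nonzero, and each needs a nonzero weight among its own copies.

The size of $\lambda$ is thus at least
$$\frac{dD}4\ge\frac d4\cdot\frac1{2(84\varepsilon)^2}\cdot\frac{\log_2\Gamma}5 .$$
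Since $\log(\Gamma/\varepsilon)\le1.1\log\Gamma$, this proves Theorem 2. ∎

## 7 Conclusion

At every fixed small accuracy, the worst-case size of a nonlinear subspace embedding is $\Theta(d\log\log d)$. The double logarithm has the same origin in both bounds. A neuron can act at about $\log d$ scales, and preserving them all costs the logarithm of their number.

Three questions are not answered here. First, the proof of Theorem 1 shows existence and gives no polynomial-time construction. Second, for $d^{-1/2}<\varepsilon<\Gamma^{-1/10}$ the bounds still differ by a factor $O(\log(1/\varepsilon))$. Third, Theorem 2 uses an activation that changes from scale to scale, so it does not identify which individual activations need the extra factor.

## References

Althöfer, I. (1994). On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.* 199.

Andoni, A., Krauthgamer, R., Woodruff, D. P. (2014). The sketching complexity of graph cuts. arXiv:1403.7058.

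Andre-Sloan, S., Kumar, D., Frangi, A. F., Mukherjee, A. (2026). Generalization bounds for physics-informed neural networks for the incompressible Navier-Stokes equations. arXiv:2603.23072.

Batson, J., Spielman, D. A., Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.

Berger, B. (1997). The fourth moment method. *SIAM J. Comput.* 26.

Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Charikar, M., Chen, K., Farach-Colton, M. (2002). Finding frequent items in data streams. *ICALP.*

Dai, F., Kosov, E. (2026). Weighted empirical approximation of $L_p$ norms for $p\in(1,2)$. arXiv:2612.02223.

Eldan, R., Singh, M. (2018). Efficient algorithms for discrepancy minimization in convex sets. *Random Structures Algorithms* 53.

Gajjar, A., Musco, C., Hegde, C. (2023). Active learning for single neuron models with Lipschitz non-linearities. *AISTATS.*

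Gajjar, A., Tai, W. M., Xu, X., Hegde, C., Musco, C., Li, Y. (2024). Agnostic active learning of single index models with linear sample complexity. *COLT.*

In, C. W., Li, Y., Tai, W. M., Wu, X. (2026). Active regression for single-index models with unknown link functions. arXiv:2608.01287.

Indyk, P., Woodruff, D. P. (2005). Optimal approximations of the frequency moments of data streams. *STOC.*

Jambulapati, A., Lee, J. R., Liu, Y. P., Sidford, A. (2024). Sparsifying generalized linear models. *STOC.* arXiv:2311.18145.

Li, Y., Tai, W. M. (2025). Near-optimal active regression of single-index models. *ICLR.*

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *ALT.*

Reis, V., Rothvoss, T. (2020). Linear size sparsifier and the geometry of the operator norm ball. *SODA.*

Reis, V., Rothvoss, T. (2026). Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147.

Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* 164.

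Spielman, D. A., Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM J. Comput.* 40.

van Handel, R. (2018). Chaining, interpolation, and convexity. *J. Eur. Math. Soc.* 20.
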